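# When Does VAGA Stop? Sharp Worst-case Iteration Counts for Viscosity-based and Accelerated Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many learning problems, including multitask regression with a sparsity-inducing penalty, take the form

$$\min_x F(x)=g(x)+h(x),\tag{1}$$

where $g$ is smooth and convex and $h$ is convex. A user who runs a solver does not know $\min F$. A common practice is therefore to stop when the objective curve looks flat, that is, at the first $n$ for which

$$|F(x_n)-F(x_{n-1})|<tol.\tag{2}$$

The chapter [1] proposes the viscosity-based accelerated gradient algorithm (VAGA). It compares VAGA with the proximal gradient algorithm (PGA), its viscosity version (VPGA) and the accelerated gradient algorithm (AGA), by counting iterations until consecutive values agree within a tolerance. VAGA has the lowest count in eight of nine settings. We ask how large this count can be for each of the four algorithms, with the momentum, viscosity weights and contraction used in those experiments.

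Convergence rates do not settle the question. AGA has objective gap $O(n^{-2})$ [2, 3]. If its values decreased monotonically, the test would fire within $O(tol^{-1/3})$ iterations. However, momentum makes the values oscillate, and the gap bound alone gives only $O(tol^{-1/2})$.

The closest earlier results are the summability estimates for squared gradients and subgradients in [5, 6]. Together with the known bounds on $\|x_n-x_{n-1}\|$ [3, 4] and the Cauchy–Schwarz inequality, they imply $O(tol^{-2/5})$. For viscosity and Tikhonov schemes, rates and solution selection are studied in [7, 8, 9, 10]. We know of no earlier determination of the worst case of (2) for an accelerated method.

Our upper bounds use an energy of the type found in [2, 3, 8, 9], followed by a new counting argument. Our lower bounds prescribe the iterates and then fit a convex function to them, as in [11, 12]. They use a curve that keeps turning into new directions, a device familiar from counterexamples to strong convergence [13].

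### 1.1 Contributions

Let $c$ be the step size, let $R$ bound the norm of a minimizer, and put $Q=R^2/(c\cdot tol)$.

- We determine all four worst-case counts up to constant factors:

$$\text{AGA: }\ \frac{Q^{2/5}}{(\log Q)^{1/5}},\qquad \text{PGA and VPGA: }\ Q^{1/2},\qquad \text{VAGA: }\ \frac{Q^{2/3}}{(\log Q)^{1/3}}.$$

 Thus momentum alone shortens the worst run and viscosity alone leaves its order unchanged, but together they lengthen it.
- We prove an inequality for arbitrary sequences on convex functions that explains the logarithm. Turning from ascent to descent without ever looking flat has a logarithmic cost.
- We construct piecewise affine functions that attain the bounds. They also show that the hypothesis (C$_2$) of the convergence theorem in [1] can fail for the experimental parameters.

### 1.2 Outline

Section 2 fixes the setting and collects three lemmas. Section 3 describes the hard instance. Section 4 proves the upper and lower bounds. Section 5 derives consequences for the comparison in [1], and Section 6 concludes.

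## 2 Preliminaries

Let $\mathscr H$ be a real Hilbert space. Let $g$ be convex with $L$-Lipschitz gradient, and let $h$ be proper, convex and lower semicontinuous. We assume that $F$ has a minimizer $x^*$ with $\|x^*\|\le R$.

### 2.1 The Four Algorithms

Starting from $x_0=x_1=0$, VAGA computes

$$z_n=x_n+\alpha_n(x_n-x_{n-1}),\quad y_n=(1-\beta_n)z_n+\beta_nf(z_n),\quad x_{n+1}=\operatorname{prox}_{ch}(y_n-c\nabla g(y_n)).\tag{3}$$

As in the experiments of [1], we take $\beta_n=1/(n+1)$ and $f(x)=\kappa x$. We allow any fixed $\kappa\in(0,1)$. All four algorithms then have $y_n=(1-b_n)z_n$ with $b_n=b/(n+1)$, and the following parameters.

| | PGA | VPGA | AGA | VAGA |
|---|---|---|---|---|
| $\alpha_n$ | $0$ | $0$ | $\frac{n-1}{n+3}$ | $\frac{n-1}{n+3}$ |
| $b$ | $0$ | $1-\kappa$ | $0$ | $1-\kappa$ |

To treat the accelerated algorithms together, set $p=2$ for AGA and $p=1$ for VAGA.

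The step size is constant and satisfies $cL\le\theta$ for a fixed $\theta\in(0,1)$. The endpoint $cL=1$ is discussed in Section 5. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$, and constants denoted by $C$, depend only on $\kappa$ and $\theta$. Replacing $(g,h,tol)$ by $(cg,ch,c\cdot tol)$, we assume $c=1$ except in the statements of Theorems 4.7 and 4.8.

The *stopping index* is the first $n\ge2$ that satisfies (2). It exceeds $N$ exactly when $\delta_N\ge tol$, where

$$\delta_N=\min_{2\le n\le N}|F(x_n)-F(x_{n-1})|.$$

We write $\Delta$ for the backward difference, and put $v_n=\Delta x_n$ and $u_{n+1}=y_n-x_{n+1}$. For AGA and VAGA,

$$u_{n+1}=v_n-v_{n+1}-\gamma_nv_n-b_nx_n,\qquad \gamma_n=1-(1-b_n)\alpha_n=\frac{4+b}{n}+O(n^{-2}).\tag{4}$$

**Lemma 2.1.** *Suppose $L\le1$. The vector $\xi_{n+1}=u_{n+1}+\nabla g(x_{n+1})-\nabla g(y_n)$ belongs to $\partial F(x_{n+1})$ and satisfies $\|\xi_{n+1}\|\ge(1-L)\|u_{n+1}\|$. For every $x$,*

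$$2F(x_{n+1})+\|x_{n+1}-x\|^2+\|\xi_{n+1}\|^2\le 2F(x)+\|y_n-x\|^2.\tag{5}$$

*Proof.* Drop the indices and write $x^+=x_{n+1}$. The first two claims follow from $u-\nabla g(y)\in\partial h(x^+)$ and the Lipschitz bound. A convex function with 1-Lipschitz gradient satisfies [14, Theorem 2.1.5]

$$g(y)\ge g(x^+)+\langle\nabla g(x^+),u\rangle+\tfrac12\|\nabla g(y)-\nabla g(x^+)\|^2.$$

Combining this with $g(x)\ge g(y)+\langle\nabla g(y),x-y\rangle$ gives

$$g(x^+)\le g(x)+\langle\nabla g(y),x^+-x\rangle+\tfrac12\|u\|^2-\tfrac12\|\xi\|^2.$$

Add $h(x^+)\le h(x)+\langle u-\nabla g(y),x^+-x\rangle$ and expand $\|y-x\|^2=\|u+x^+-x\|^2$. □

We also use the discrete Hardy–Littlewood maximal inequality.

**Lemma 2.2** [15]. *For a non-negative sequence $(a_k)_{k\in\mathbb Z}$, put $a_k^*=\sup_{r\ge1}\frac1{2r-1}\sum_{|i-k|<r}a_i$. Then $\sum_k(a_k^*)^2\lesssim\sum_ka_k^2$.*

### 2.2 Tracks and Convex Interpolation

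Fix AGA or VAGA. A *track* is a sequence $(x_n,u_n,F_n)_{1\le n\le N}$ in which $x_0=x_1=0$ and $u_2,\dots,u_N$ are given by (4). The other positions, the vector $u_1$ and the real values $F_n$ are free. The *slacks* of the track are

$$D_{jk}=F_j-F_k-\langle u_k,x_j-x_k\rangle.$$

The next lemma is standard convex interpolation, as used in [11].

**Lemma 2.3.** *Suppose all slacks are non-negative. Then there is a convex piecewise affine $h$, on a space of dimension at most $N$, for which the algorithm with $g=0$ generates $x_1,\dots,x_N$. Moreover, $h(x_n)=F_n$ for all $n$, and some $x_n$ minimizes $h$.*

*Proof.* On the span of $u_1,x_2,\dots,x_N$, let $h$ be the maximum of the constant $\min_nF_n$ and the functions $F_k+\langle u_k,\cdot-x_k\rangle$. Then $h(x_n)=F_n$ and $u_n\in\partial h(x_n)$. Hence $x_{n+1}=\operatorname{prox}_h(y_n)$. □

Scaling a track by $\mu$ multiplies $x_n,u_n$ by $\mu$ and $F_n,D_{jk}$ by $\mu^2$. In an orthogonal sum of tracks, values and slacks add. The *standard values* of a track are defined by

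$$F_1=0,\qquad\Delta F_n=\tfrac14\langle u_{n-1}+3u_n,v_n\rangle.\tag{6}$$

For these values, summation gives

$$D_{jk}=\begin{cases}\displaystyle\sum_{k<r<n\le j}\langle\Delta u_r,v_n\rangle+\tfrac34\sum_{k<n\le j}\langle\Delta u_n,v_n\rangle,&j>k,\\[3mm] \displaystyle\sum_{j<n<r\le k}\langle\Delta u_r,v_n\rangle+\tfrac14\sum_{j<n\le k}\langle\Delta u_n,v_n\rangle,&j<k.\end{cases}\tag{7}$$

Whenever $j$ and $k$ are given, we write $\lambda=|\log(j/k)|$.

## 3 The Sawtooth Instance

Let $N$ be large and put $\ell=\lceil\sqrt{N\log N}\rceil$. We design a track whose values rise and fall in runs of length $\ell$, changing by at least a constant times $1/\ell$ at every step. It has three kinds of components.

**The clock** supplies positive slack between distant times. It is a scalar track with $u_1=-2$ and standard values. For AGA, $x_n=n-1$. For VAGA,

$$x_1=0,\qquad x_2=1,\qquad x_{n+1}=\frac{2n-1}{2n-2}\,x_n\quad(n\ge2).$$

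**The carrier** exchanges objective value for speed and back. Given an integer $K\ge1$, define peak times and widths by

$$T_m=(K+2m)\ell,\qquad P_m=\big\lceil\sqrt{T_m}\,(\log N)^{-1/4}\big\rceil\qquad(m\ge0,\ T_m<N+\ell).$$

As $N\to\infty$, we have $P_m\to\infty$, $P_m^2/T_m\to0$ and $P_m/\ell\to0$, uniformly in $m$ and $K$.

Put $s_n=0$ for $n\le T_0$. For $n>T_0$ with $-\ell<n-T_m\le\ell$, let $s_n$ be the number $(T_m+\frac12-n)/P_m$ clipped to $[-1,1]$. Define

$$\sigma_n=3-\frac1\ell\sum_{i\le n}s_i,\qquad\varphi_n=\sum_{i\le n}\frac{\sigma_i}{\sqrt i}.$$

The $\ell$ terms $s_n$ after $T_m$ sum to $-(\ell-P_m/2)$. For $m\ge1$, the preceding $\ell$ terms sum to $\ell-P_m/2$. Since $P_m\ge P_0$, and since $\Delta s_n\ge-1/P_m$ in the $m$-th period,

$$3\le\sigma_n\le4,\qquad \frac{\Delta s_n}{\ell}\ge-\frac{2}{n(\log N)^{1/4}}\qquad(n\le N).\tag{8}$$

Let $\Gamma(\varphi)\in L^2(\mathbb R)$ be the function $y\mapsto(2/\pi)^{1/4}e^{-(y-\varphi)^2}$, so that

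$$\langle\Gamma(\varphi),\Gamma(\varphi+\tau)\rangle=e^{-\tau^2/2}.\tag{9}$$

The carrier has $x_n=\sqrt n\,\Gamma(\varphi_n)$ for $n\ge2$, $u_1=0$, and standard values.

**The turns** sharpen the rounded peaks of the carrier, where (2) would otherwise fire. Define positive numbers $(q_i)_{i\in\mathbb Z}$ by

$$q_{-1}=q_1=1,\qquad q_0=\tfrac12,\qquad q_i-2q_{i-1}+q_{i-2}=q_i^{-1/3}.\tag{10}$$

The recursion is explicit backwards. It is uniquely solvable forwards because $q-q^{-1/3}$ increases from $-\infty$ to $\infty$ on $(0,\infty)$. The sequence is convex, with its strict minimum at $i=0$. Let $\psi(q)=-\frac32q^{2/3}$, which is convex and has $\psi'(q)=-q^{-1/3}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-3,3]$ and vanishes outside $(-4,4)$. The turn with centre $T$ and width $P$ is the scalar track with $u_1=0$ and

$$x_{T+i}=\chi(i/P)\,q_i.$$

Split (4) as $u_n=u_n^0+w_n$, where $u_n^0=-\Delta v_n$ and $w_n=-\gamma_{n-1}v_{n-1}-b_{n-1}x_{n-1}$. The values are standard, except that in the *core* $|n-T|\le2P$ we set

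$$\Delta F_n=\psi(x_n)-\psi(x_{n-1})+\tfrac14(w_{n-1}+3w_n)v_n.\tag{11}$$

Algorithm 1 assembles the components. Its constants are chosen in the proof of Theorem 4.7.

```
Algorithm 1: Sawtooth instance
Data: horizon N, constants A ≥ 1, η ∈ (0,1], K ≥ 1
Result: a track of length N
begin
    take the clock, scaled by A;
    add the carrier in an orthogonal space;
    for each m ≥ 1 with T_m < N + ℓ
        in a new coordinate, add the turn with centre T_m
        and width P_m, scaled by η/√ℓ;
    keep the indices 1, ..., N;
```

## 4 Analysis of the Stopping Index

We begin with estimates that hold for every problem. We then analyze the three components and prove the main theorems.

### 4.1 Boundedness and Energy Estimates

Write $e_n=F(x_n)-F(x^*)$.

**Proposition 4.1.** *For AGA and VAGA, and all $n\ge2$,*

$$\|x_n\|\lesssim R,\qquad e_n+\|v_n\|^2\lesssim R^2n^{-p}.$$

*For all large $N$,*

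$$\sum_{N/2\le n\le N}\big(\|\xi_n\|^2+\|\Delta v_n\|^2\big)\lesssim R^2N^{-p}.$$

*Only the estimate on $\Delta v_n$ requires $L\le\theta<1$. The others hold for $L\le1$.*

*Proof.* Put $t_n=(n+3)/3$ and $d_n=x_n+(t_{n-1}-1)v_n-x^*$. We apply (5) with $x=(1-1/t_n)x_n+x^*/t_n$. For this choice,

$$t_n(z_n-x)=d_n,\qquad t_n(x_{n+1}-x)=d_{n+1},\qquad t_n^2\big(F(x)-F(x^*)\big)\le t_{n-1}^2e_n.$$

We also have

$$\begin{aligned}\|y_n-x\|^2&=(1-b_n)\|z_n-x\|^2+b_n\|x\|^2-b_n(1-b_n)\|z_n\|^2,\\ \|z_n\|^2&\ge(1+\alpha_n)\|x_n\|^2-\alpha_n\|x_{n-1}\|^2,\\ \|x\|^2&\le(1-1/t_n)\|x_n\|^2+R^2/t_n.\end{aligned}$$

Multiplying (5) by $t_n^2$ and using $b_nt_n\le b$, we obtain

$$2t_n^2e_{n+1}+\|d_{n+1}\|^2+B_n\|x_n\|^2+t_n^2\|\xi_{n+1}\|^2\le\mathcal E_n+bR^2,$$

where

$$\begin{aligned}\mathcal E_n&=2t_{n-1}^2e_n+\|d_n\|^2+A_n\|x_{n-1}\|^2,\\ A_n&=t_n^2b_n(1-b_n)\alpha_n,\\ B_n&=t_n^2b_n\big[(1-b_n)(1+\alpha_n)-1+1/t_n\big].\end{aligned}$$

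Expansion in $1/n$ gives

$$B_n=t_n^2b_n\Big(1-\frac{1+2b}n+O(n^{-2})\Big),\qquad A_{n+1}=t_n^2b_n\Big(1-\frac{3+b}n+O(n^{-2})\Big).$$

Thus $B_n\ge A_{n+1}$ from some index $n_0\ge2$ on, where $n_0$ depends only on $b$. Applying (5) finitely many times with $x=x^*$ gives $e_n+\|x_n\|^2\lesssim R^2$ for $2\le n\le n_0$. Consequently,

$$\mathcal E_n+\sum_{k=n_0}^{n-1}t_k^2\|\xi_{k+1}\|^2\lesssim(1+bn)R^2\lesssim n^{2-p}R^2.\tag{12}$$

This proves the estimates on $e_n$ and $\xi_n$.

For VAGA, $A_n\asymp n$, so (12) gives $\|x_n\|\lesssim R$. For AGA, $\|d_n\|\lesssim R$, and $x_{n+1}-x^*$ is a convex combination of $x_n-x^*$ and $d_{n+1}$. The same bound follows.

The definition of $d_n$ now gives $\|v_n\|\lesssim Rn^{-p/2}$. Hence $\|\gamma_nv_n+b_nx_n\|^2\lesssim R^2n^{-p-1}$ in both cases. The estimate on $\Delta v_n$ follows from (4) and $\|u_n\|\le\|\xi_n\|/(1-\theta)$. □

**Proposition 4.2.** *For PGA and VPGA, and all large $N$, we have $\delta_N\lesssim R^2/N^2$. This order is attained in dimension one, with decreasing values.*

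*Proof.* Inequality (5) with $x=x^*$ gives

$$2e_{n+1}+\|x_{n+1}-x^*\|^2\le(1-b_n)\|x_n-x^*\|^2+b_nR^2.$$

Thus $\|x_n-x^*\|\le R$. Summing over $N/4\le n\le N/2-1$, we find $m\in[N/4,N/2]$ with $e_m\lesssim R^2/N$.

Inequality (5) with $x=x_n$ gives $e_{n+1}-e_n\le2R^2/n^2$. The increases of $e_n$ on $[m,N]$ therefore total $O(R^2/N)$. Since $e_N\ge0$, so do the decreases. Dividing by $N-m$ proves the upper bound.

For the lower bound, take $g=0$ and $h(x)=(R/N)\max\{R-x,0\}$. For $n<N$, induction gives $x_{n+1}=(1-b_n)x_n+R/N\le nR/N$. Each step lowers $F$ by at least $(1-b)R^2/N^2$. □

### 4.2 The Cost of Never Looking Flat

The next proposition does not refer to any algorithm.

**Proposition 4.3.** *Let $F$ be convex, let $M\ge2$, and let $\xi_k\in\partial F(x_k)$ for $0\le k\le M$. Write $F_k=F(x_k)$. Suppose each of*

$$\max_kF_k-\min_kF_k,\qquad\sum_{k=0}^M\|\xi_k\|^2,\qquad\sum_{k=1}^{M-1}\|x_{k+1}-2x_k+x_{k-1}\|^2$$

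*is at most $E$. Then*

$$\delta:=\min_{1\le n\le M}|F_n-F_{n-1}|\lesssim\frac{E}{\sqrt{M\log M}}.$$

*Proof.* Assume $\delta>0$ and put $H=\lceil E/\delta\rceil\le2E/\delta$. Step $n$, from $x_{n-1}$ to $x_n$, is an ascent or a descent. Let $k=k(n)$ be its higher endpoint, so $k=n$ for an ascent and $k=n-1$ for a descent.

A *witness* for the step is an index $j$ with

$$F_j\le F_k+\tfrac12\delta|j-k|,$$

where we require $j>k$ for an ascent and $j<k$ for a descent. Let $r_n$ be the least distance $|j-k|$ to a witness, with $r_n=\infty$ if there is none. We estimate $\sum_n1/r_n$ from both sides.

*Upper estimate.* Put $a_i=\|v_{i+1}-v_i\|$ for $1\le i<M$, and $a_i=0$ otherwise. Let $j$ be a nearest witness and let $\bar v=(x_j-x_k)/(j-k)$.

For an ascent, convexity gives $\langle\xi_k,v_n\rangle\ge\delta$ and $\langle\xi_k,\bar v\rangle\le\delta/2$. For a descent, it gives $\langle\xi_k,v_n\rangle\le-\delta$ and $\langle\xi_k,\bar v\rangle\ge-\delta/2$. Since $\bar v$ is the average of the increments between $j$ and $k$, in both cases

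$$\frac\delta2\le\|\xi_k\|\,\|v_n-\bar v\|\le\|\xi_k\|\sum_{|i-k|<r_n}a_i\le2r_n\|\xi_k\|a_k^*.$$

Each $k$ serves at most two steps. The Cauchy–Schwarz inequality and Lemma 2.2 yield

$$\sum_n\frac1{r_n}\lesssim\frac E\delta\le H.\tag{13}$$

*Lower estimate.* We claim that, for $1\le r\le H$, every block of $5H$ consecutive steps contains at least $r$ steps with $r_n\le r$. Suppose not, and call a step of the block *far* if $r_n>r$. Then successive far steps $n'<n$ satisfy $n-n'\le r$. Write $k'=k(n')$ and $k=k(n)$.

It is impossible that $n'$ is an ascent and $n$ a descent. If $k'=k$, then $k-1$ would be a witness for $n$. If $k'<k$, then whichever of $k',k$ has the smaller value would be a witness for the other step.

Hence all far descents precede all far ascents. For successive far descents, $k'$ is not a witness for $n$, so $F_{k'}-F_k>\delta/2$. There are therefore at most $2H$ far descents, and likewise at most $2H$ far ascents. The block has at most $4H+r-1<5H$ steps. This contradiction proves the claim.

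Each block consequently contributes at least $\sum_{r\le H}1/r\ge\log(H+1)$ to (13). Thus

$$\lfloor M/(5H)\rfloor\log(H+1)\lesssim H.$$

Either $5H>M$, or $H^2\gtrsim M\log(H+1)$. The latter first gives $H\gtrsim\sqrt M$ and then $H\gtrsim\sqrt{M\log M}$. In both cases the result follows from $\delta\le2E/H$. □

### 4.3 Analysis of the Three Components

No constant in this subsection depends on $K$.

**Proposition 4.4.** *The clock satisfies $x_n\asymp n^{p/2}$ and $-\Delta F_n\asymp1/n$ for $n\ge2$. Its slacks satisfy $D_{jk}\gtrsim\min\{\lambda,\lambda^2\}$.*

*Proof.* We first show that, for $n\ge2$,

$$v_n\asymp n^{p/2-1},\qquad-u_n\asymp n^{-p/2},\qquad\Delta u_n\asymp n^{-p/2-1}.\tag{14}$$

For AGA this follows from $v_n=1$ and $u_n=-4/(n+2)$.

For VAGA, $x_n\asymp\sqrt n$ and $v_n=x_n/(2n-3)$. Substitution in (4) gives $-u_{n+1}=U_n+bV_n$, where

$$U_n=v_{n+1}\frac{7n-11}{(n+3)(2n-3)},\qquad V_n=\frac{x_n}{n+1}\Big(1+\frac{n-1}{(n+3)(2n-3)}\Big).$$

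For $n\ge3$, both factors of $U_n$ are positive and decreasing, and both factors of $V_n$ are positive and non-increasing. The first three pairs $(U_n,V_n)$ are $(1,0)$, $(\frac3{10},\frac25)$ and $(\frac5{24},\frac5{12})$. Hence $u_n$ is negative and strictly increasing.

Moreover, $-u_{n+1}/x_n$ is a rational function of $n$ asymptotic to $b/n$. Therefore $u_{n+1}/u_n=1-\frac1{2n}+O(n^{-2})$, and (14) follows.

By (6) and (14), $-\Delta F_n\asymp1/n$. All terms in (7) are positive, and $\Delta u_r\,v_n\asymp1/(rn)$ when $r$ and $n$ are within a factor of two. Any interval $(m,m']$ between $j$ and $k$ with $m'\le2m$ thus contributes at least a constant times $\log^2(m'/m)$. If $\lambda\le\log2$, use the whole interval. Otherwise use $\lfloor\lambda/\log2\rfloor$ disjoint intervals of the form $(m,2m]$. □

**Proposition 4.5.** *There is a constant $\lambda_0\in(0,1)$ such that, for all large $N$, the carrier satisfies:*

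1. *$\Delta F_n=\sigma_n(s_{n-1}+3s_n)/(4\ell)+O(1/n)$;*
2. *$D_{jk}\ge-C(1+\lambda)$ for all $j,k$;*
3. *$D_{jk}\gtrsim\min\{1,(j-k)^2/k\}$ whenever $\lambda\le\lambda_0$.*

*Proof.* All derivatives of $\Gamma$ are bounded. By (9), at a common argument,

$$\|\Gamma'\|=1,\qquad\langle\Gamma,\Gamma'\rangle=\langle\Gamma'',\Gamma'\rangle=0,\qquad\langle\Gamma''',\Gamma'\rangle=-3.$$

Put $\varepsilon_n=n^{-1/2}$, and note that $1/\ell\le\varepsilon_n(\log N)^{-1/2}$. For $n\ge3$, we have $v_n=W(\varepsilon_n,\varphi_n,\sigma_n)$, where

$$W(\varepsilon,\varphi,\sigma)=\frac{\Gamma(\varphi)-\sqrt{1-\varepsilon^2}\,\Gamma(\varphi-\sigma\varepsilon)}{\varepsilon}=\sigma\Gamma'+\frac\varepsilon2(\Gamma-\sigma^2\Gamma'')+O(\varepsilon^2).$$

The function $W$ extends smoothly to $[0,\frac34]\times\mathbb R\times[3,4]$, with bounded derivatives. Also,

$$(\varepsilon_{n-1},\varphi_{n-1},\sigma_{n-1})=\big(\varepsilon_n+O(\varepsilon_n^3),\ \varphi_n-\sigma_n\varepsilon_n,\ \sigma_n+s_n/\ell\big).$$

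Taylor's formula in (4), with $\Gamma$ and its derivatives evaluated at $\varphi_n$, gives

$$u_n=\frac{s_n}\ell\Gamma'-\varepsilon_n(\sigma_n^2\Gamma''+b\Gamma)+\varepsilon_n^2\big(\sigma_n^3\Gamma'''-\tfrac92\sigma_n\Gamma'\big)+O\Big(\frac{\varepsilon_n}\ell+\varepsilon_n^3\Big).\tag{15}$$

Subtracting the same formula at $n-1$ gives

$$\Delta u_n=\frac{\Delta s_n}\ell\Gamma'-\frac{\sigma_n}n(\sigma_n^2\Gamma'''+b\Gamma')+O\Big(\frac{\varepsilon_n}\ell+\varepsilon_n^3\Big).\tag{16}$$

The first few indices are absorbed in the error terms. Taking inner products with $v_n=\sigma_n\Gamma'+O(\varepsilon_n)$ proves part 1. Since $s_n/\ell=-\Delta\sigma_n$ and $\ell^{-2}\le1/n$, summation yields

$$F_j-F_k=-\tfrac12(\sigma_j^2-\sigma_k^2)+O(\lambda+1/\ell).\tag{17}$$

*Part 2.* By (15), $\|u_k\|\lesssim k^{-1/2}$. Hence $|\langle u_k,x_j\rangle|\lesssim1$ for $j\le2k$.

If $j>2k$, then $\varphi_j-\varphi_k\ge\frac32\sqrt j$. Since $u_k$ is a combination of $x_k,x_{k-1},x_{k-2}$ with bounded coefficients, (9) gives $|\langle u_k,x_j\rangle|\lesssim je^{-j}$. Together with (17), these bounds prove part 2.

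*Part 3.* Let $j\ne k$ and $\lambda\le\lambda_0$, which forces $j,k\gtrsim1/\lambda_0$. Below, $o(1)$ denotes a quantity that is uniformly small when $\lambda_0$ is small and $N$ is large.

First suppose $|j-k|\le\tau_0\sqrt k$, where $\tau_0>0$ is a small constant. For $r,n$ between $j$ and $k$,

$$v_n=\sigma_n\Gamma'(\varphi_r)+O(\tau_0)+o(1).$$

In particular, $0\le\langle\Gamma'(\varphi_r),v_n\rangle\le5$. From (8) and (16),

$$r\langle\Delta u_r,v_n\rangle\ge\sigma_r\sigma_n(3\sigma_r^2-b)-O(\tau_0)-o(1).$$

Fix $\tau_0$ so that the right side is at least 1. Then (7) gives $D_{jk}\gtrsim(j-k)^2/k$.

Now suppose $|j-k|>\tau_0\sqrt k$, and put $\tau=|\varphi_j-\varphi_k|$. We have $\tau\ge2|j-k|/\sqrt k>2\tau_0$. By (9) and (15),

$$\langle u_k,x_k-x_j\rangle=(\sigma_k^2-b)(1-e^{-\tau^2/2})+\sigma_k^2\tau^2e^{-\tau^2/2}+o(1).$$

With (17), this gives

$$D_{jk}\ge8(1-e^{-\tau^2/2})-\tfrac12|\sigma_j^2-\sigma_k^2|-o(1).$$

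If $\tau\le2$, then $|\sigma_j-\sigma_k|\le\sqrt k/\ell=o(1)$, so $D_{jk}\ge8(1-e^{-2\tau_0^2})-o(1)$. If $\tau>2$, then $D_{jk}\ge8(1-e^{-2})-\frac72-o(1)$. Both bounds exceed a positive constant. □

**Proposition 4.6.** *Let $P\ge3$ and let $P^2/T$ be sufficiently small. The turn with centre $T$ and width $P$ has $0\le x_n\lesssim P^{3/2}$, and $x_n,u_n,\Delta F_n$ vanish outside the window $|n-T|<5P$. Moreover:*

1. *$|\Delta F_n|\lesssim1$ everywhere. In the core, $\Delta F_n\gtrsim1$ for $n\le T$ and $-\Delta F_n\gtrsim1$ for $n>T$.*
2. *The net change over the window satisfies $|\sum_n\Delta F_n|\lesssim\log P$.*
3. *$D_{jk}\ge-C\min\{P,(j-k)^2/P\}$ for all $j,k$.*

*Proof.* For $i\ne0$, convexity and (10) give

$$q_i\le(|i|+1)|\Delta q_i|,\qquad|\Delta q_i|\ge\tfrac12|i|\,q_i^{-1/3}.$$

Thus $|\Delta q_i|\gtrsim|i|^{1/2}$, and summation gives $q_i\gtrsim|i|^{3/2}$. Inserting this in (10) and summing twice gives the reverse bounds. With $\langle i\rangle=1+|i|$, we obtain

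$$q_i\asymp\langle i\rangle^{3/2},\qquad|\Delta q_i|\asymp\langle i\rangle^{1/2},\qquad\Delta^2q_i\asymp\langle i\rangle^{-1/2},\qquad|\Delta^3q_i|\lesssim\langle i\rangle^{-3/2}.\tag{18}$$

Write $n=T+i$. The cutoff varies only where $|i|\asymp P$. Also, $|w_n|\lesssim P^{3/2}/T$ and $|\Delta w_n|\lesssim P^{1/2}/T$. Since $P^2\le T$, throughout the window

$$|v_n|\lesssim\langle i\rangle^{1/2},\quad|u_n^0|\lesssim\langle i\rangle^{-1/2},\quad|\Delta u_n^0|\lesssim\langle i\rangle^{-3/2},\quad|w_n|\lesssim P^{-1/2},\quad|\Delta w_n|\lesssim P^{-3/2}.\tag{19}$$

For $|i|\le2P+1$, we have $u_n^0=\psi'(x_n)$. Hence, in the core, $\psi(x_n)-\psi(x_{n-1})$ lies between $u_{n-1}^0v_n$ and $u_n^0v_n$. It follows that (11) differs from (6) by $O(1/\langle i\rangle)$, and that everywhere in the window

$$\Delta F_n=u_nv_n+O(1/\langle i\rangle).\tag{20}$$

*Part 1.* The upper bound follows from (19) and (20). By (18), $|\psi(q_i)-\psi(q_{i-1})|\asymp1$, with the stated signs. The remaining term in (11) is $O(P^2/T)$.

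*Part 2.* Summation by parts gives

$$\begin{aligned}\sum_nu_n^0v_n&=-\tfrac12\sum_n(u_n^0)^2=O(\log P),\\ \sum_nb_{n-1}x_{n-1}v_n&=\tfrac12\sum_n(b_{n-1}-b_n)x_n^2-\tfrac12\sum_nb_{n-1}v_n^2=O\Big(\frac{P^4}{T^2}+\frac{P^2}T\Big).\end{aligned}$$

Also, $\sum_n\gamma_{n-1}|v_{n-1}v_n|\lesssim P^2/T$. Now sum (20).

*Part 3.* Suppose $|j-k|\le P$. If both indices are in the core, then $\psi$ contributes

$$\psi(x_j)-\psi(x_k)-\psi'(x_k)(x_j-x_k)\ge0$$

to the slack. The contribution of $w$ is (7) with $w$ in place of $u$, and each of its terms is $O(1/P)$.

If one index is outside the core, then $|n-T|\ge P$ for all $n$ between them. Each term of (7), and each correction due to (11), is again $O(1/P)$. In both cases $D_{jk}\ge-C(j-k)^2/P$.

For arbitrary $j,k$, we have $|F_j-F_k|+|u_kx_k|\lesssim P$. Since $u^0$ is negative in the core, (19) gives the one-sided bound $u_k\le CP^{-1/2}$. As $0\le x_j\lesssim P^{3/2}$, it follows that $u_kx_j\le CP$. Hence $D_{jk}\ge-CP$. □

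### 4.4 Worst-case Analysis

We can now match the upper and lower bounds.

**Theorem 4.7.** *For all sufficiently large $N$, the supremum of $\delta_N$ over the problems of Section 2 satisfies*

$$\sup\delta_N\asymp\frac{R^2}{c}\times\begin{cases}N^{-2}&\text{for PGA and VPGA},\\ N^{-5/2}(\log N)^{-1/2}&\text{for AGA},\\ N^{-3/2}(\log N)^{-1/2}&\text{for VAGA}.\end{cases}$$

*Each order is attained with $g=0$ and a piecewise affine $h$ in dimension at most $N$.*

*Proof.* Proposition 4.2 covers PGA and VPGA. For AGA and VAGA, apply Proposition 4.3 to the iterates with $N/2\le n\le N$. By Proposition 4.1 we may take $E\asymp R^2N^{-p}$, which proves the upper bounds.

For the lower bounds we use Algorithm 1. Choose $\eta\in(0,1]$ so that $\eta^2|\Delta F_n|\le1$ for every unscaled turn. We next choose $A$, then $K$, and finally take $N$ large.

*The slacks are non-negative.* Fix $j\ne k$. Only turns whose windows meet the interval between $j$ and $k$ contribute.

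By part 3 of Proposition 4.6, the first and last such turns each contribute at least $-CP_m/\ell\ge-C$. If $\lambda\le1$, then $T_m\asymp k$ for these turns, and the same result gives the sharper bound

$$-C(\log N)^{-1/4}\min\{1,(j-k)^2/k\}.$$

Every other contributing window lies strictly between $j$ and $k$. There are at most $|j-k|/\ell$ of these, and each contributes only its net change, up to sign. By part 2 of Proposition 4.6, their total is at least

$$-C\,\frac{|j-k|}\ell\cdot\frac{\log N}\ell\ge-C\,\frac{|j-k|}N\ge-C\lambda.\tag{21}$$

Such windows exist only if $|j-k|\ge\ell\ge\sqrt k$.

Decrease $\lambda_0$ if necessary. For $\lambda\le\lambda_0$ and large $N$, the slack of the carrier then covers all the turns, by part 3 of Proposition 4.5.

For $\lambda>\lambda_0$, the carrier and the turns together contribute at least $-C(1+\lambda)$. The clock contributes at least a constant times $A^2\min\{\lambda,\lambda^2\}$. A sufficiently large $A$, independent of $K$ and $N$, makes every slack non-negative.

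*The values never look flat.* For $n\le T_0+\ell$, no turn is active and $s_{n-1},s_n\le0$. After increasing $A$, Propositions 4.4 and 4.5 give

$$\Delta F_n\le-\frac1n\le-\frac1{(K+1)\ell}.$$

Every later $n$ lies in $(T_m-\ell,T_m+\ell]$ for some $m\ge1$. If $F^{(m)}$ denotes the values of the corresponding unscaled turn, then

$$\ell\,\Delta F_n=\frac{\sigma_n(s_{n-1}+3s_n)}4+\eta^2\Delta F^{(m)}_n+O(A^2/K).\tag{22}$$

In the core, the first two terms have the same sign, and the second has magnitude $\gtrsim\eta^2$. Outside the core, the first term has magnitude at least $3/2$, including at the step where $s_n$ jumps from $-1$ to $1$. The second has magnitude at most 1. A sufficiently large constant $K$ therefore gives $|\Delta F_n|\gtrsim1/\ell$ for all $2\le n\le N$.

*Scaling.* At most one turn is active at a time, so

$$\|x_n\|\lesssim N^{p/2}+\sqrt N+\ell^{-1/2}\max_mP_m^{3/2}\lesssim N^{p/2}.$$

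Scale the track by a small constant times $RN^{-p/2}$ and apply Lemma 2.3. The resulting problem has a minimizer of norm at most $R$, and $\delta_N\gtrsim R^2N^{-p}/\sqrt{N\log N}$. □

**Theorem 4.8.** *As $Q=R^2/(c\cdot tol)\to\infty$, the worst-case stopping index is $\Theta(Q^{1/2})$ for PGA and VPGA. It is*

$$\Theta\Big(\frac{Q^{2/5}}{(\log Q)^{1/5}}\Big)\ \text{ for AGA},\qquad\Theta\Big(\frac{Q^{2/3}}{(\log Q)^{1/3}}\Big)\ \text{ for VAGA}.$$

*Proof.* The stopping index exceeds $N$ exactly when $\delta_N\ge tol$. By Theorem 4.7, it remains to solve $N^2\asymp Q$ and $N^{p+1/2}(\log N)^{1/2}\asymp Q$ for $N$. □

## 5 Consequences and Comparison

### 5.1 Iteration Counts

The test in [1] is described in words, and it could also be read without the absolute value. That version stops at the first increase of $F$, if not earlier.

For AGA and VAGA, surviving this signed test until $N$ requires $N\cdot tol\lesssim e_{\lceil N/2\rceil}\lesssim R^2N^{-p}$. The clock alone, scaled to radius $R$, attains this order. Proposition 4.2 covers the other two algorithms. Table 1 gives both readings.

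**Table 1:** Order of the worst-case stopping index.

| Algorithm | Test (2) | Signed test |
|---|---|---|
| PGA | $Q^{1/2}$ | $Q^{1/2}$ |
| VPGA | $Q^{1/2}$ | $Q^{1/2}$ |
| AGA | $Q^{2/5}(\log Q)^{-1/5}$ | $Q^{1/3}$ |
| VAGA | $Q^{2/3}(\log Q)^{-1/3}$ | $Q^{1/2}$ |

Under either reading, VAGA is polynomially worse than AGA in the worst case. This does not contradict the measurements in [1], since our instances are general convex functions of growing dimension and are not $\ell_{21}$ regression problems. It shows that the measured ranking cannot be guaranteed on the class (1).

### 5.2 Other Parameters

The lower bounds have $g=0$, so they hold for every step size. At $cL=1$, convexity gives

$$|F(x_n)-F(x_{n-1})|\le(\|\xi_{n-1}\|+\|\xi_n\|)\|v_n\|.$$

Proposition 4.1 and the Cauchy–Schwarz inequality then yield $\delta_N\lesssim R^2N^{-p-1/2}$. The exponents $2/5$ and $2/3$ thus remain exact at this endpoint, although we do not determine the logarithmic factor there.

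The result for AGA holds for $\alpha_n=(n-1)/(n+a-1)$ with any fixed $a\ge3$, with constants depending also on $a$. This includes the classical choice $a=3$. The proofs need only these changes:

- In Proposition 4.1, take $t_n=(n+a-1)/(a-1)$.
- The clock has $u_{n+1}=-\gamma_n=-a/(n+a-1)$.
- The coefficient $\frac92$ in (15) becomes $a+\frac12$.

### 5.3 The Condition (C$_2$)

The convergence theorem of [1] assumes (C$_2$), which says that $\|x_n-x_{n-1}\|/\beta_n\to0$. This condition does not follow from the experimental parameters.

**Corollary 5.1.** *There is a proper, lower semicontinuous convex function $h$ on $\ell^2(\mathbb N)$, with a minimizer, for which VAGA with $g=0$ satisfies*

$$\limsup_{n\to\infty}\|x_n-x_{n-1}\|/\beta_n=\infty.$$

*Proof.* For each large $m$, let $h_m$ be the instance of Theorem 4.7 with $N=16^m$ and $R=2^{-m}$, shifted to have minimum zero. Let $h$ be the sum of these functions on the orthogonal sum of their spaces. It is convex and lower semicontinuous. It vanishes at the vector formed by the minimizers of norm at most $2^{-m}$.

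VAGA acts separately on the blocks. In block $m$, the scaled carrier gives $\|v_N\|\gtrsim2^{-m}N^{-1/2}$ at $N=16^m$. Hence $\|v_N\|/\beta_N\gtrsim2^m$. □

## 6 Conclusions

We determined, up to constants, how long the four algorithms compared in [1] can run before consecutive objective values agree within a tolerance. The exponent of $1/tol$ is $1/2$ without momentum, $2/5$ with momentum, and $2/3$ with both momentum and viscosity. The two accelerated counts also contain a sharp logarithmic factor, which comes from the cost of turning at a peak of the objective curve. The analysis assumes a constant step size and unrestricted dimension. The corresponding counts under backtracking, in fixed dimension, and for $\ell_{21}$-regularized least squares remain open.
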